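# A Direct Proof of Truthfulness for Minimal Peer Prediction with Private Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Rating platforms need to reward honest opinions that they cannot verify. Radanovic and Faltings (2015) gave a mechanism that does so for homogeneous agents without knowing their beliefs. For $n$ possible signals, it is strictly incentive compatible with $2n$ or more reference objects, provided each agent regards the objects as independent and identically distributed and the signals as fully mixed and stochastically relevant. We prove this theorem by conditioning once and completing a square, with no lemma and no cited result. The square is the classical one behind the quadratic score, so the gain lies in the argument around it. The same identity gives a short proof of their consistency theorem for heterogeneous agents, given an unlimited supply of objects and a penalty threshold that can be arbitrarily small.

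## Introduction

A review site or a crowdsourcing platform collects judgments for which it has no answer key. To pay for honesty, it has to compare participants with one another. We consider the usual model of this problem, in which agents privately evaluate a collection of statistically similar objects. Three lines of work are relevant.

*Single-object mechanisms* rely on information about beliefs. Peer prediction (Miller, Resnick, and Zeckhauser 2005) requires the designer to know them. The Bayesian Truth Serum (Prelec 2004) asks the agents for predictions in addition to evaluations.

*Multi-object mechanisms* use responses on other objects instead (Dasgupta and Ghosh 2013; Witkowski and Parkes 2013). The mechanism of Radanovic and Faltings (2015) belongs here. Kamble et al. (2015) obtain strict truthfulness from the Cauchy–Schwarz inequality, but for a different mechanism that needs many objects. The determinant mechanism of Kong (2020) uses $2n$ objects, but does not strictly discourage relabeling the signals. Frongillo (2026) analyzes it by conditioning on one agent's entire signal vector, a step similar to ours.

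*Sample-based scores* implement the quadratic score of Brier (1950) using draws from a forecast in place of the forecast itself (Ferro 2014). Frongillo, Kimpara, and Waggoner (2022) note that two such draws and one outcome suffice.

Our subject is the main theorem of Radanovic and Faltings, their Theorem 1. Their argument, the only one we know for this mechanism, derives posteriors from hidden object types and follows belief updates through proxy agents. It then identifies the expected payment with a quadratic score scaled by a sampling probability, and invokes the strict propriety of that score.

We treat the agent's own signal as one more entry of the mechanism's reference sample, and fix all the entries at once. What remains is the agreement of three independent draws. The proof needs no hidden types, no belief updates through proxies, no factoring out of the sampling probability, and no theory of scoring rules.

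The original proof is already short, and we do not claim a new inequality. The mechanism and its connection to the quadratic score are due to Radanovic and Faltings, and our identity (1) is the standard reason that score is proper. Our contribution is a more economical and fully self-contained derivation.

## The Setting

Signals and reports lie in a finite set $\mathcal X$ of size $n\ge 2$. Each object $o_j$ carries a pair of signals $(X_j,Z_j)$, observed by two different agents. Evaluators are selected independently of their signals, and agents maximize their expected scores.

All probabilities refer to the private belief of the agent being scored. Beliefs may differ between agents and are unknown to the mechanism. We assume that each agent's belief satisfies:

- **(A1) Similar objects.** The pairs $(X_j,Z_j)$ are independent and identically distributed.
- **(A2) Full mixing.** $\Pr(X_j=x)>0$ for all $x\in\mathcal X$.
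- **(A3) Stochastic relevance.** The distributions $p_x=\Pr(Z_j=\cdot\mid X_j=x)$, for $x\in\mathcal X$, are pairwise distinct.

In the homogeneous model of Radanovic and Faltings, each object independently receives a hidden type, and its evaluators draw independent signals from a common distribution determined by that type. This gives (A1). Their full mixing and stochastic relevance conditions give (A2) and (A3). They state these two conditions for the true distribution and apply them to beliefs in their proofs, so we impose them on beliefs explicitly.

We regard distributions on $\mathcal X$ as vectors, with the Euclidean inner product and norm. Independent draws from $p$ and $q$ agree with probability $p\cdot q=\sum_z p(z)q(z)$.

## Homogeneous Populations

Consider an agent who evaluates $o_0$ and observes $X_0$. Let $o_1,\dots,o_k$ be the reference objects, which she has not evaluated and which have at least two responses each. We describe the mechanism when the other agents are honest, so that their responses are their signals.

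**Minimal Peer Prediction with Private Priors** (Radanovic and Faltings 2015).

1. The agent reports $r\in\mathcal X$. A peer reports $Z_0$ for the same object.
2. One response $X_j$ is sampled for each reference object. The sample $\Sigma=(X_1,\dots,X_k)$ is *double-mixed* if every value in $\mathcal X$ occurs in it at least twice.
3. If $\Sigma$ is not double-mixed, the score is $0$.
4. Otherwise, the mechanism picks distinct $i,j\ge1$ with $X_i=X_j=r$. It then samples a second response for each of these objects, $Z_i$ and $Z_j$, and pays
$$u=\tfrac12+\mathbb 1_{Z_i=Z_0}-\tfrac12\,\mathbb 1_{Z_i=Z_j}.$$

The original writes the last indicator as $\sum_z\mathbb 1_{Z_i=z}\mathbb 1_{Z_j=z}$. The choice of $i,j$ may be any function of $r$, $\Sigma$ and independent coin flips.

**Theorem 1.** *Assume (A1)–(A3) and $|\Sigma|\ge 2n$. Then the mechanism is strictly Bayes–Nash incentive compatible: when the others are honest, an agent with signal $x$ expects strictly more from reporting $x$ than from reporting any $r\ne x$.*

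*Proof.* Condition on $X_0=x$, on $\Sigma$, and on the coin flips. If $\Sigma$ is not double-mixed, all reports earn $0$. If it is, then $Z_0,Z_i,Z_j$ belong to three different objects whose first signals are $x,r,r$. By (A1) they are independent with laws $p_x,p_r,p_r$, so the expected score is

$$\tfrac12+p_r\cdot p_x-\tfrac12\|p_r\|^2\;=\;\tfrac12+\tfrac12\|p_x\|^2-\tfrac12\|p_r-p_x\|^2. \tag{1}$$

By (A3), $r=x$ is the unique maximizer. This case has positive probability, because $\Sigma$ consists of at least $2n$ draws that have full support and are independent of each other and of $X_0$. □

The proof also gives the exact cost of lying. If $\pi$ is the probability that $\Sigma$ is double-mixed, reporting $r$ instead of $x$ loses

$$\tfrac{\pi}{2}\,\|p_r-p_x\|^2$$

in expectation. Hence neither (A3) nor the bound $|\Sigma|\ge2n$ can be dropped for this mechanism. Any proof of the theorem has to show that this quantity is positive.

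Because (1) holds for each double-mixed sample separately, honesty stays optimal even if the agent sees $\Sigma$ before reporting. The theorem also extends to an agent whose belief is a mixture of models satisfying (A1)–(A3), since one can condition on the model as well.

## Heterogeneous Populations

The same identity handles the second mechanism of Radanovic and Faltings. Now $X_i$ is always the scored agent's own signal for $o_i$, and $Z_i$ is the report of an honest peer. We assume (A1)–(A3) for these pairs. The two agents may form their signals in different ways.

**Bayesian Truth Serum with Private Priors** (Radanovic and Faltings 2015).

1. The mechanism secretly draws a geometrically distributed number of rounds $m$ and a threshold $\theta\in(0,1)$. They are independent of each other and of everything else.
2. In round $i\le m$, the agent sees $X_i$ and reports a label $Y_i\in\mathcal X$ and a distribution $F_i$. She receives $\frac12+F_i(Z_i)-\frac12\|F_i\|^2$.
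3. At the end she receives a bonus of $1$, unless some $i,j\le m$ satisfy $Y_i=Y_j$ and $\frac12\|F_i-F_j\|^2>\theta$.

We make explicit two conditions on which the original analysis also relies. The supply of objects is unlimited, so $\Pr(m\ge i)>0$ for every $i$. Also, $\Pr(\theta<\varepsilon)>0$ for every $\varepsilon>0$.

A strategy may be randomized and may depend on the whole past. Since the agent is not told $m$, we can run her strategy on an infinite sequence of objects and score the first $m$ rounds. This run is independent of $(m,\theta)$.

**Theorem 2.** *Assume (A1)–(A3) and the above conditions on $m$ and $\theta$. A strategy is a best response to honest peers if and only if, on almost every run, there is a bijection $\sigma$ of $\mathcal X$ such that $F_i=p_{X_i}$ and $Y_i=\sigma(X_i)$ for all $i$.*

*Proof.* Given all that the agent knows when she reports in round $i$, the law of $Z_i$ is $p_{X_i}$. Applying (1) with $F_i$ in place of $p_r$, her expected total score is

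$$C-\tfrac12\sum_{i\ge1}\Pr(m\ge i)\,\mathbb E\|F_i-p_{X_i}\|^2-\Pr(\text{no bonus}),$$

where $C$ is finite and does not depend on her strategy. Both subtracted terms are nonnegative. Both vanish for strategies of the stated form, such as honesty. So the best responses are exactly the strategies for which both vanish.

Take such a strategy. The first term forces $F_i=p_{X_i}$ almost surely. Let $\delta=\min_{x\ne y}\frac12\|p_x-p_y\|^2$, which is positive by (A3). If $Y_i=Y_j$ and $X_i\ne X_j$, the bonus is lost on the event $\{m\ge\max(i,j),\ \theta<\delta\}$. That event is independent of the run and has positive probability. Hence, almost surely, different signals never share a label.

By (A1) and (A2), all $n$ signals almost surely occur in the run. There are only $n$ labels, so each signal has exactly one. □

This is Theorem 2 of Radanovic and Faltings, with consistency read along each run. That reading is necessary. An agent who assigns labels to signals in order of first appearance also plays a best response, and no bijection fixed in advance describes her reports. Every fixed bijection does give a best response, so honest reporting is a weak Bayes–Nash equilibrium.

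## Conclusion

Once the agent's signal and a double-mixed reference sample are fixed, her report in the minimal mechanism only selects the distribution from which two independent responses are drawn. Her expected loss is half the squared distance from that distribution to her posterior. Under (A1)–(A3), this proves strict truthfulness with $2n$ reference objects. Together with a pigeonhole argument, the same identity determines all best responses to honest peers in the heterogeneous mechanism.
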